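# Optimal Inequalities for Nonnegative I.I.D. Random Variables: Undecidability for a Single Halfspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z(c)$ be the tight upper bound on $P(c_1X_1+\cdots+c_nX_n>0)$ over all independent, identically distributed (i.i.d.) nonnegative random variables. We prove that no algorithm, given $n$, an integer vector $c$ and a real algebraic number $\alpha$, decides whether $Z(c)\le\alpha$. We also prove that $Z(c)$ is transcendental for some integer vector $c$. Neither result needs any further constraint on the common distribution, and both remain true when its mean is prescribed. They also hold for real i.i.d. variables of mean zero and variance one, if the halfspace is intersected with the nonnegative orthant. Without the i.i.d. assumption, these moment problems are solved by convex optimization. Our main tool is a theorem that encodes the maximization of a polynomial line integral over monotone paths in one linear inequality. The results concern exact values: $Z(c)$ is known to be computable to any prescribed accuracy.

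# 1 Introduction.

Bertsimas and Popescu [4] asked whether optimization can supply a general theory of best possible inequalities in probability. For a random vector with given moments and a convex event, they gave a strikingly simple answer. The tight Markov bound, for a nonnegative vector with known means, comes from $n$ convex optimization problems. The tight Chebyshev bound, for known means and covariances, comes from a single one (this formula goes back to Marshall and Olkin [9]).

These bounds allow arbitrary dependence between the coordinates. The discussion of the central limit theorem in [4] shows how much is lost by ignoring independence. Since probability inequalities are most often applied to i.i.d. samples, we ask:

1. *Is there a method, however slow, that recognizes the valid bounds on the probability that an i.i.d. sample lies in a convex set? Is there one for a halfspace?*

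2. *Are the optimal constants algebraic numbers when the data are rational?*

3. *Does every valid bound have a finite certificate, as a substitute for a dual solution?*

We show that all three answers are negative, already for one homogeneous linear inequality in nonnegative variables.

**Definition 1** *For $c\in\mathbb R^n$ and a distribution $\mu$ on $\mathbb R_+=[0,\infty)$, let $\Phi_c(\mu)=P(c'X>0)$, where $X_1,\dots,X_n$ are independent with distribution $\mu$. The tight i.i.d. bound is $Z(c)=\sup_\mu\Phi_c(\mu)$.*

### The I.I.D. Halfspace Problem.

Given $n$, a vector $c\in\mathbb Z^n$ and a real algebraic number $\alpha$, decide whether $Z(c)\le\alpha$.

Here $\alpha$ is specified by an integer polynomial and an isolating interval. The event is invariant under scaling, so prescribing a positive mean does not change $Z(c)$. The problem is therefore the i.i.d. version of the Markov bound in [4, Theorem 3], for a halfspace through the origin.

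Independence alone does not lead to undecidability. Hoeffding [6] showed that for independent variables subject to $k$ moment constraints each, distributions with $k+1$ atoms suffice. For rational data and polyhedral events, Tarski's theorem [12] then makes the tight bound a computable algebraic number. For a sum of two i.i.d. variables, Hoeffding and Shrikhande [7] obtained a similar reduction to $2k+2$ atoms.

Inequalities that hold for every common distribution were studied by Katona [8] and by Alon and Yuster [2]. The quantity $Z(c)$ is the subject of Bellec and Fritz [3], who ask for an algorithm that determines suprema over i.i.d. distributions. They prove that $Z(1,1,-2)=2/3$ and that $0.400695\le Z(-1,-1,-1,2)\le0.417$. They also give upper and lower bounds that converge at a known rate, so $Z(c)$ can be approximated to any accuracy. Zaytsev and Bellec [14] use flag algebras to certify exact values in particular instances.

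The closest negative results concern richer inputs. Hatami and Norin [5] proved that linear inequalities between graph homomorphism densities are undecidable. Acevedo, Blekherman, Debus and Riener [1] did the same for polynomial inequalities between power sums of several vectors. In both cases the input is a signed combination of many quantities. Feasibility of truncated moment data is undecidable on $\mathbb Z^d$ [15], where integrality is built into the domain. In our problem there is one event, the domain is a half-line, and the whole encoding has to be carried by the coefficients of one linear form.

Our contributions are the following.

1. We prove a representation theorem that relates $Z(c)$, through an explicit strictly increasing semialgebraic function, to the maximum of a polynomial line integral over monotone paths (Theorem 1).

2. We show that $Z(c)$ is transcendental for some integer vector $c$ (Theorem 3).

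3. We show that the I.I.D. Halfspace Problem is undecidable (Theorem 4). Hence every sound system of mechanically checkable certificates misses some valid and tight inequality (Corollary 1).

4. We transfer these results to the i.i.d. versions of the Markov bound, for a halfspace, and of the Chebyshev bound, for a halfspace intersected with an orthant (Proposition 1).

Several ingredients are borrowed. From [3] we take two devices for constructing distributions: rapidly growing values make an average behave like a maximum, and a scaled copy of the distribution can break the tie at zero. The use of Turán's theorem for i.i.d. variables goes back to [8]. Encoding an integer $N$ by an extremal configuration with parameter $1/N$ follows [5], and detecting integers with a sine follows Richardson [11].

Section 2 states the representation theorem and puts the path problem in probabilistic form. Section 3 expresses it by a weighted family of halfspaces, and Section 4 merges the family into one halfspace. Section 5 treats transcendence and moment constraints. Section 6 proves undecidability, and Section 7 lists some open questions.

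# 2 Path Problems and The Representation Theorem.

**Definition 2** *A monotone path in $\mathbb R^m$ is a Lipschitz map $y:[0,1]\to\mathbb R^m$ with $y(0)=0$ and nondecreasing coordinates. A polynomial form is an expression $\omega=\sum_j\omega_j(y)\,dy_j$ with $\omega_j\in\mathbb Q[y]$. We write $V_b(\omega)$ for the supremum of $\int\omega$ over monotone paths in $[0,b]^m$, with free endpoint.*

**Theorem 1 (Representation)** *There is an algorithm that, given a polynomial form $\omega$, produces $n$, a vector $c\in\mathbb Z^n$ and a strictly increasing function $F:\mathbb R\to\mathbb R$, semialgebraic over $\mathbb Q$, such that*
$$F(V_1(\omega))\le Z(c)\le F(V_3(\omega)).$$

The proof occupies Sections 2–4, where $\omega$ is fixed and $V_b=V_b(\omega)$. Whenever a parameter of the construction is taken sufficiently large or small, the requirement comes from explicit inequalities, so a suitable value can be computed.

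From now on $k=m+3$, and the numbers $0,\dots,k-1$ are called *types*. Let
$$\mathcal W=\Big\{w\in\mathbb R^k:\ \sum_jw_j=1,\ \ \frac4{5k}\le w_j\le\frac6{5k}\ \text{ for all }j\Big\}.$$
A *word* of length $r$ is a sequence of types $e=(j_0,\dots,j_{r-1})$ that contains both $0$ and $k-1$. A *$w$-arrangement* is a random pair $(\tau,T)$ such that $P(\tau=j)=w_j$ and $T$ is uniform on $[0,1]$. For a list $\mathcal E$ of words of length $r$, with repetitions allowed, let
$$U(w)=\sup\ \sum_{e\in\mathcal E}P\Big((\tau_0,\dots,\tau_{r-1})=e,\ \ T_0<\max_{i\ge1}T_i\Big).\tag{1}$$
The supremum is over $w$-arrangements, and the $(\tau_i,T_i)$ are independent copies of the arrangement.

**Lemma 1** *One can compute $r\ge3$, a list $\mathcal E$ and rational polynomials $J_0,h$ such that, for all $w\in\mathcal W$, we have $h(w)>0$ and*
$$J_0(w)+h(w)V_1\le U(w)\le J_0(w)+h(w)V_3.$$

**Proof:** We first fix the endpoint. Let $K\ge1$ be an integer bound for all $|\omega_j|$ on $[0,3]^m$. Add a coordinate $s$ and put
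$$\tilde\omega=\sum_{j=1}^m\tilde\omega_j\,dy_j,\qquad\tilde\omega_j(y,s)=(1-s)^2(\omega_j(y)-Ks).$$
For every prescribed endpoint in $[1,3]^{m+1}$, the supremum of $\int\tilde\omega$ over monotone paths lies between $V_1$ and $V_3$.

For the lower bound, follow any path in $[0,1]^m$ with $s=0$, raise $s$ to $1$, complete $y$, and then complete $s$. Only the first stage contributes. For the upper bound, note that $\tilde\omega_j\le\psi(s)\omega_j$, where $\psi(s)=\max(1-s,0)^2$. Along a path, $\psi$ starts at $1$ and is nonnegative and nonincreasing. Integration by parts shows that $\int\psi\,\omega$ is an average of integrals of $\omega$ over initial segments, so it is at most $V_3$.

We next homogenize. In variables $x_0,\dots,x_{k-1}$, let $r=3+\max_j\deg\tilde\omega_j$ and
$$H=x_0^{r-2}x_{k-1},\qquad B_j=H\,\tilde\omega_j\Big(\frac{2x_1}{x_0},\dots,\frac{2x_{m+1}}{x_0}\Big),\qquad\hat\omega=\sum_{j=1}^m\big(B_j\,dx_j-K_1x_j\,dH\big).$$
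Each $B_j$ is a homogeneous polynomial of degree $r-1$, divisible by $x_0x_{k-1}$. On a monotone path ending at $w\in\mathcal W$,
$$\int x_j\,dH=\int\big(H(w)-H(x)\big)\,dx_j.$$
For $0\le x\le w$, the difference $H(w)-H(x)$ is at least a fixed positive multiple of $(w_0-x_0)+(w_{k-1}-x_{k-1})$. Hence, for a large integer $K_1$,
$$B_j(x)-K_1\big(H(w)-H(x)\big)\le B_j(w_0,x_1,\dots,x_{k-2},w_{k-1}).$$
It follows that $\int\hat\omega\le\frac12w_0H(w)\int\tilde\omega$, where the second integral is along $(2x_1/w_0,\dots,2x_{m+1}/w_0)$. Equality holds if $x_0$ and $x_{k-1}$ are completed first. The rescaled path ends in $[1,3]^{m+1}$, so over paths ending at $w$,
$$\tfrac12w_0H(w)V_1\le\sup\int\hat\omega\le\tfrac12w_0H(w)V_3.\tag{2}$$

Every term of $\hat\omega$ is a multiple of $\omega_e=x_{j_1}\cdots x_{j_{r-1}}dx_{j_0}$ for some word $e$. Let $\Pi$ be the sum of all monomials of degree $r$ divisible by $x_0x_{k-1}$. Then $d\Pi$ consists of exactly the terms $\omega_e$, all with positive coefficients. So there are positive integers $K_2,K_3$ and a list $\mathcal E$ with
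$$K_3(\hat\omega-K_2\,d\Pi)=-\sum_{e\in\mathcal E}\omega_e.$$

Finally, a $w$-arrangement defines the monotone path $x_j(t)=P(\tau=j,\,T\le t)$. Every monotone path ending at $w$ arises in this way, once it is parametrized by the sum of its coordinates. The term of $e$ in (1) equals $w_{j_0}\cdots w_{j_{r-1}}-\int\omega_e$. The lemma now follows from (2), with
$$J_0=\sum_{e\in\mathcal E}w_{j_0}\cdots w_{j_{r-1}}-K_2K_3\Pi(w),\qquad h=\tfrac12K_3w_0H(w).\qquad■$$

# 3 The Bound Problem for A Weighted Family of Halfspaces.

A *test* is an inequality $a_1X_1+\cdots+a_lX_l>X_0$ with all $a_i>0$. Its *size* is $l+1$. We use three tests of size two to force a distribution into $k$ clusters, one for each type. Tests of size $r$ then measure the terms of (1).

## 3.1 The Tests.

For each entry $e$ of $\mathcal E$, choose positive rational *weights* $\theta_{e,1},\dots,\theta_{e,r-1}$ with sum $1$. Each of the three tests of size two has the single weight $1$. We require:

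**(G1)** A subfamily of all these weights has sum $1$ only if it is the complete family of one test.

**(G2)** $\sum_{i\ge1}\theta_{e,i}d_i\ne d_0$ for every $e$ and every nonconstant integer vector $d\in[-k,k]^r$.

Both conditions exclude only finitely many proper affine subspaces from a product of open simplices, so they can be met. Let $\gamma>0$ be the least value of $|\sum_{i\geq1}\theta_{e,i}d_i-d_0|$ in (G2). Let $\rho$ be the reciprocal of a positive integer, with $(k+1)\rho\le\min(\gamma,1)/4$.

For a parameter $g>1$, the tests are
$$g^{\rho-1}X_1>X_0\quad\text{(once)},\qquad g^{k-1+\rho}X_1>X_0\quad\text{(twice)},\tag{3}$$
$$\sum_{i=1}^{r-1}\theta_{e,i}\,g^{j_0-j_i}X_i>X_0,\qquad e=(j_0,\dots,j_{r-1})\in\mathcal E.\tag{4}$$
For $q>0$ and i.i.d. variables with distribution $\mu$ on $(0,\infty)$, put
$$\Psi_q(\mu)=\sum_{\text{tests}}q^{\text{size}}\,P(\text{the test holds}).$$

Write $\xi=\log_gX$. We say that $X$ has type $j$ if $\xi\in C_j=[\,j-(k+1)\rho,\ j+(k+1)\rho\,]$. Test (4) reads
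$$\sum_{i\ge1}\theta_{e,i}\,g^{\xi_i-j_i}>g^{\xi_0-j_0}.$$

Suppose that the variables have a sequence of types $e'\ne e$. Since $e$ contains $0$ and $k-1$, the vector $d=e'-e$ is nonconstant. Therefore $\sum_{i\geq1}\theta_{e,i}(\xi_i-j_i)-(\xi_0-j_0)$ has the sign of $\sum_{i\geq1}\theta_{e,i}d_i-d_0$, and its absolute value is at least $\gamma/2$. Now $g^y=1+y\ln g+O(k^2\ln^2g)$ for $|y|\le k$. Hence there is $g_0>1$ such that, for $1<g\le g_0$, this sign determines the outcome of the test. We decrease $g_0$ so that also $\sum_ia_i\in[1/2,2]$ in every test.

Thus, when the types have probabilities $w$, the sequences $e'\ne e$ contribute a fixed polynomial $J_1(w)$ to the sum of the probabilities in (4). This polynomial does not depend on $g$. Put $J=J_0+J_1$ and
$$\Gamma(q,V)=\max_{w\in\mathcal W}\Big[\frac{q^2}2\big(5-\|w\|^2\big)+q^r\big(J(w)+h(w)V\big)\Big].\tag{5}$$

**Theorem 2** *There is a computable $q_0>0$ such that the following hold for $0<q\le q_0$ and $1<g\le g_0$.*

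**(a)** *$\Psi_q(\mu)\le\Gamma(q,V_3)$ for every $\mu$ on $(0,\infty)$.*

**(b)** *The supremum of $\Psi_q(\mu)$ over distributions on $[1,g^k]$ is at least $\Gamma(q,V_1)$.*

## 3.2 The Structure of Nearly Extremal Distributions.

Call two real numbers *near* if their distance is at most $1-\rho$, and *far* if it is at least $L=k-1+\rho$. For two independent copies of $\xi$, let
$$D=P(\text{near})+2P(\text{far}).$$
By symmetry, the probabilities of the three tests (3) add up to $(5-D)/2$.

**Lemma 2** *There is a computable $\eta>0$, depending only on $k$, with the following property. If $D\le1/k+\eta$, then after a translation of $\xi$ the numbers $s=P(\xi\notin\bigcup_jC_j)$ and $w_j=P(\xi\in C_j)/(1-s)$ satisfy*
$$w\in\mathcal W,\qquad D\ge\|w\|^2+s/k.$$

**Proof:** Here $o(1)$ denotes a quantity bounded by a computable multiple of $\eta^{1/4}$, with a factor depending only on $k$.

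Join two numbers if they are neither near nor far. This graph has no clique of size $k+1$, because $k(1-\rho)\ge L$. By Turán's theorem [13], any $N$ points span at most $(1-1/k)N^2/2$ edges. Applying this to a sample and letting $N\to\infty$ gives $P(\text{near})+P(\text{far})\ge1/k$. Hence $P(\text{far})\le\eta$.

Translate so that $P(\xi<0)\le\sqrt\eta\le P(\xi\le0)$. Then $P(\xi\ge L)\le\sqrt\eta$. For $t=k\rho$, and again for $t=1-\rho$, cut $[0,L]$ at the points $t+j(1-\rho)$, $0\le j\le k-2$. Each partition has $k$ intervals of length at most $1-\rho$. Their masses have sum at least $1-2\sqrt\eta$, and their sum of squares is at most $P(\text{near})\le1/k+\eta$. So every mass is $1/k+o(1)$.

Comparing the cumulative masses of the two partitions, we find that each *core*
$$[\,j(1-\rho),\ j(1-\rho)+k\rho\,]\subseteq[\,j-k\rho,\ j+k\rho\,],\qquad0\le j\le k-1,$$
has mass $1/k+o(1)$. Thus $s=o(1)$ and $w_j=1/k+o(1)$.

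A point between $C_j$ and $C_{j+1}$ is near every point of two cores. A point to the left of $C_0$ or to the right of $C_{k-1}$ is far from every point of one core. Since far pairs count twice in $D$,
$$D\ge(1-s)^2\|w\|^2+2s\big(2/k-o(1)\big)\ge\|w\|^2+s\big(2/k-o(1)\big).$$
The lemma follows for small $\eta$. ■

**Proof of Theorem 2:** Choose $q_0\le1$ with $q_0|\mathcal E|\le\eta/2$ and $q_0r|\mathcal E|\le1/(2k)$.

**(a)** On $\mathcal W$ we have $J+hV_3\ge J_1+U\ge0$. Taking $w$ uniform in (5) gives $\Gamma(q,V_3)\ge q^2(5-1/k)/2$. This settles the case $D>1/k+\eta$, since the tests (4) contribute at most $q^r|\mathcal E|\le q^2\eta/2$.

Otherwise apply Lemma 2. A translation of $\xi$ rescales $X$ and affects no test. Conditioning $\mu$ on $\xi\in\bigcup_jC_j$ changes each probability in (4) by at most $rs$.

Under the conditional distribution, let $\tau$ be the type of $X$ and let $Y=g^{-\tau}X$. Let $T$ be the quantile rank of $Y$, with ties broken by an independent uniform variable. Then $(\tau,T)$ is a $w$-arrangement. When the types form the word $e$, test (4) says that $\sum_i\theta_{e,i}Y_i>Y_0$. This implies $Y_0<\max_{i\ge1}Y_i$, and so $T_0<\max_{i\ge1}T_i$ almost surely. Consequently,
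$$\Psi_q(\mu)\le\frac{q^2}2\Big(5-\|w\|^2-\frac sk\Big)+q^r\big(J_1(w)+U(w)+r|\mathcal E|s\big).$$
The terms containing $s$ have a nonpositive sum, and Lemma 1 gives (a).

**(b)** Given $w\in\mathcal W$ and a $w$-arrangement, let
$$X=g^\tau\big(1+(g^{\rho/2}-1)\exp(\lambda(T-1))\big),\qquad\lambda>0.$$
Then $X\in[1,g^k]$ and $\xi\in[\tau,\tau+\rho/2]$, so $D=\|w\|^2$. When the types form $e$, test (4) becomes $\sum_i\theta_{e,i}\exp(\lambda T_i)>\exp(\lambda T_0)$. As $\lambda\to\infty$, its indicator converges almost surely to that of $T_0<\max_{i\ge1}T_i$. Take the supremum over arrangements and over $w$, and apply Lemma 1. ■

# 4 The Bound Problem for A Single Halfspace.

We now merge all the tests into one linear form. Most of its coefficients are close to $\pm1$. They make it optimal to put mass of order $1/n$ in a narrow window, and the remaining mass at a much smaller scale. The coordinates that fall in the window then form a random set. For certain such sets the coefficients nearly cancel, and what remains is exactly one of our tests.

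## 4.1 The Linear Form.

Fix $\epsilon=10^{-6}$. The coordinates of $c$ form four groups.

- The group $I_0$ has one *shared* coordinate with coefficient $-\kappa$. It also has one coordinate with coefficient $\kappa a_i$ for each coefficient $a_i$ of each test. The rational $\kappa>0$ is so small that the absolute values in this group add up to at most $1/2$, for all $1\le g\le g_0$.
- The group $I_1$ has $M=4|I_0|/\epsilon$ coordinates, each with coefficient $1+\delta$. Put $m_0=|I_0|+M$.
- The group $I_2$ has $2^rm_0$ coordinates, each with coefficient $-6$.
- The group $I_3$ contains the remaining coordinates, each with coefficient $-1$.

We choose $n$ large, then $\delta$ small, and then $g$ close to $1$. The requirements on $n$ appear below, and none depends on $\delta$ or $g$. The first is that $p/(1-p)\le q_0$ whenever $np\le3/2$.

For $\sigma\subseteq\{1,\dots,n\}$, let $c^\circ(\sigma)$ be the value of $\sum_{i\in\sigma}c_i$ at $\delta=0$, $g=1$. A *test set* consists of the shared coordinate and all the coordinates of one test. Any other nonempty $\sigma$ is *winning* if $c^\circ(\sigma)\ge0$, and *losing* otherwise.

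A winning set with $c^\circ(\sigma)=0$ must meet $I_1$. Indeed, the part of the sum outside $I_0$ is an integer, and the part in $I_0$ has absolute value at most $1/2$, so both parts vanish. By (G1), $\sigma\cap I_0$ is empty or a test set. Hence $\sigma\setminus I_0$ is nonempty, and it contains a positive coefficient.

We may therefore choose a rational $\delta>0$, and then $g\in(1,g_0]$ with $g^\rho$ rational, so that:

**(C1)** $\delta<1/40$ and $(1+\delta)^{2+1/\epsilon}<2$.

**(C2)** If $\sigma$ is losing and all $x_i\in[(1+\delta)^{-1-1/\epsilon},1+\delta]$, then $\sum_{i\in\sigma}c_ix_i<-40\delta$.

**(C3)** If $\sigma$ is winning and all $x_i\in[1,g^k]$, then $\sum_{i\in\sigma}c_ix_i>0$.

The vector $c$ is rational, and clearing denominators does not change $Z(c)$. Define
$$A(p)=\sum_{\sigma\text{ winning}}p^{|\sigma|}(1-p)^{n-|\sigma|},$$
$$F(V)=\max_{1/20\le np\le3/2}\ \frac{A(p)+(1-p)^n\,\Gamma\big(\frac p{1-p},V\big)}{1-(1-p)^n}.\tag{6}$$
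This function is semialgebraic over $\mathbb Q$. It is a maximum, over a compact set of pairs $(p,w)$, of affine functions of $V$ with positive slopes. Hence it is strictly increasing.

Let $A_j$ be the fraction of $j$-element sets that are winning. Singletons in $I_1$ are winning, and so are pairs with one element in $I_1$ and one in $I_3$. Thus, for large $n$,
$$A_1\ge M/n,\qquad A_2\ge(2-\epsilon)M/n.\tag{7}$$

## 4.2 Distributions That Approach The Bound.

**Lemma 3** *$Z(c)\ge F(V_1)$ and $Z(c)\ge1.15\,M/n$.*

**Proof:** Let $\mu_1$ be a distribution on $[1,g^k]$, and let $\mu_0$ be any distribution on $\mathbb R_+$. Draw each $X_i$ from $\mu_1$ with probability $p$. Otherwise, let $X_i$ be $t$ times a draw from $\mu_0$. Let $\sigma$ be the set of coordinates of the first kind, and let $t\downarrow0$.

If $\sigma$ is empty, the conditional probability of $c'X>0$ is $\Phi_c(\mu_0)$. If $\sigma$ is winning, it tends to $1$ by (C3). If $\sigma$ is a test set, its lower limit is at least the probability of that test under $\mu_1$. With $q=p/(1-p)$, a set $\sigma$ has probability $(1-p)^nq^{|\sigma|}$. Taking the supremum over $\mu_0$ gives
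$$Z(c)\ge(1-p)^nZ(c)+A(p)+(1-p)^n\Psi_q(\mu_1).$$
Theorem 2(b) now proves the first claim.

For the second, take $p=1/n$ and keep only the winning sets of sizes one and two. By (7), the resulting lower bound on $nZ(c)/M$ tends to $(2-\epsilon/2)/(\exp(1)-1)>1.16$ as $n\to\infty$. ■

## 4.3 The Upper Bound.

For $x\in\mathbb R_+^n$, let $x_{(1)}\ge x_{(2)}$ be its two largest entries, and let $R$ be the sum of the others. Put
$$\nu(x)=\mathbf 1\{(1+\delta)x_{(1)}>x_{(2)}+R/2\}+\mathbf 1\{(1+\delta)x_{(2)}>x_{(1)}+R/2\}.$$
We shall use that
$$\nu(x)=2\quad\Longrightarrow\quad x_{(1)}<(1+\delta)x_{(2)}\ \text{ and }\ R<2\delta x_{(2)}.\tag{8}$$

**Lemma 4** *If $X$ is a uniformly random permutation of a fixed $x\in\mathbb R_+^n$, then*
$$P(c'X>0)\le\frac Mn\big(\nu(x)+\epsilon\big).$$

**Proof:** Let $I=I_0\cup I_1$. The coefficients are at most $1+\delta$ on $I$, and at most $-1$ elsewhere. We distinguish cases by the positions of the two largest entries, fixing their labels if there are ties.

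The probability that one of them lies in $I_0$ is at most $2|I_0|/n$. The probability that both lie in $I_1$ is at most $m_0^2/n^2$.

Suppose that $x_{(1)}$ lies in $I_1$ and $x_{(2)}$ lies outside $I$. This has probability at most $M/n$. The sum $T$ of the other entries in $I$ has conditional mean at most $2m_0R/n$, and
$$c'X\le(1+\delta)x_{(1)}-x_{(2)}-R+3T.$$
If the first indicator in $\nu$ vanishes, then $c'X>0$ requires $T>R/6$. By Markov's inequality, this has conditional probability at most $12m_0/n$. The same argument applies with the two entries exchanged and the second indicator.

Suppose finally that both lie outside $I$. Let $T$ be the sum of the entries in $I$, and let $S$ be the sum of all entries, which we may assume positive. If $c'X>0$, then $(1+\delta)T>S-T\ge2x_{(2)}$. Hence $T>S/3$ and $x_{(2)}\le2T/3$, so
$$\sum_{i,j\in I,\ i\ne j}X_iX_j\ge T^2-x_{(2)}T>S^2/27.$$
The unconditional mean of the left side is at most $m_0^2S^2/n^2$. This case therefore contributes at most $27m_0^2/n^2$.

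Altogether, the probability is at most $M\nu(x)/n+2|I_0|/n+52m_0^2/n^2$. This proves the lemma for $n\ge104m_0^2/(\epsilon M)$. ■

For an i.i.d. sample, Lemma 4 applies conditionally on the unordered sample. We first use it to locate the window.

**Lemma 5** *Suppose that $\Phi_c(\mu)$ is sufficiently close to $Z(c)$. After rescaling $\mu$, there is an integer $1\le\ell\le1/\epsilon$ such that the window $\Lambda=[(1+\delta)^{-\ell-1},1+\delta]$ and its mass $p=\mu(\Lambda)$ satisfy*
$$\frac1{20}\le np\le\frac32,\qquad\mu((1,\infty))\le\frac\epsilon n,\qquad\mu\big(\Lambda\setminus[(1+\delta)^{-\ell},1]\big)\le80\epsilon p.\tag{9}$$

**Proof:** Write $X_i=\varphi(U_i)$, where $\varphi$ is nonincreasing and the $U_i$ are independent and uniform on $(0,1)$. Conditionally on $\min_iU_i>\epsilon/n$, the sample is again i.i.d., so the probability of $c'X>0$ is at most $Z(c)$.

The event $\min_iU_i\le\epsilon/n$ has a positive probability that does not depend on $\mu$. If $\Phi_c(\mu)$ is close enough to $Z(c)$, Lemma 3 thus gives
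$$P\big(c'X>0\ \big|\ \min_iU_i\le\epsilon/n\big)\ge1.14\,M/n.$$
By Lemma 4, there is $u\in(0,\epsilon/n]$ with $E[\nu(X)\mid\min_iU_i=u]\ge1.1$. In particular $\varphi(u)>0$. Rescale so that $\varphi(u)=1$. Then $\mu((1,\infty))\le u$.

Given $\min_iU_i=u$, one entry equals $1$. The other $n-1$ entries are i.i.d. with a distribution $\mu'$ on $[0,1]$, and $\mu=(1-u)\mu'+u\mu''$ for some distribution $\mu''$. Call one of these other entries *close* if it is at least $1/(1+\delta)$, and *visible* if it exceeds $4\delta$. Let $b\le b'$ be the expected numbers of close and of visible entries. Let $N$ be the number of visible entries.

If no entry is close, then $\nu\le1$ by (8). If some entry is close and $N\ge2$, then $x_{(2)}+R/2>1+\delta$, so $\nu=0$. Therefore
$$\nu-1\le2\cdot\mathbf 1\{N=1\text{ and that entry is close}\}-\mathbf 1\{\text{some entry is close}\}.$$
Given $N\ge1$, some entry is close with probability at least $b/b'$. Taking expectations, we obtain
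$$0.1\le\frac b{b'}\big(P(N=1)-P(N\ge2)\big).\tag{10}$$
Since $P(N=1)\le b'$, this gives $b\ge0.1$. With $t=b'/(n-1)$, we also have
$$P(N\ge2)\ge P(N=1)\Big[\frac{(n-2)t}2+\frac{(n-2)(n-3)t^2}6\Big].$$
If $b'\ge1.4$ and $n$ is large, the bracket exceeds $1$, contradicting (10). So $b'<1.4$.

The intervals $[(1+\delta)^{-\ell-1},(1+\delta)^{-\ell})$, for $1\le\ell\le1/\epsilon$, are disjoint and consist of visible values by (C1). One of them has $\mu'$-mass at most $1.4\epsilon/(n-1)$. For this $\ell$ we have $b\le(n-1)\mu'(\Lambda)\le b'$, which gives the bounds on $np$. The last set in (9) has $\mu$-mass at most $1.4\epsilon/(n-1)+u\le4\epsilon/n\le80\epsilon p$. ■

Fix $\mu$ and $\Lambda$ as in Lemma 5. Write $\mu=p\mu_1+(1-p)\mu_0$, where $\mu_1$ is carried by $\Lambda$ and $\mu_0$ by its complement. Let $\sigma=\{i:X_i\in\Lambda\}$. The next two lemmas show, with no error term, that values outside the window bring no gain when $\sigma$ is nonempty.

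**Lemma 6** *$P(c'X>0,\ \sigma\text{ is winning or losing})\le A(p)$.*

**Proof:** Let $O=\sum_{i\notin\sigma}X_i$. Define the event $\mathcal B$ by $O>10\delta$ if $|\sigma|=2$, and by $O>20\delta$ otherwise. It depends only on the unordered sample. By (C2), a losing set gives $c'X<0$ outside $\mathcal B$.

Write $P_j$ for probability conditional on $|\sigma|=j\ge1$. Put $s_j=P_j(\mathcal B)$ and $s=s_1$. Clearly $s_j\le s$ for $j\ge3$. Among $n-1$ nonnegative numbers, at most one exceeds half of their sum. Deleting one of them at random therefore shows that
$$s_2\ge\Big(1-\frac1{n-1}\Big)s\ge(1-\epsilon)s.\tag{11}$$
Given $|\sigma|$, the event $\mathcal B$ is independent of $\sigma$. By Lemma 4,
$$P_j(c'X>0,\ \sigma\text{ winning or losing})\le A_j(1-s_j)+\frac Mn\big[(1+\epsilon)s_j+P_j(\nu=2,\ \mathcal B)\big].\tag{12}$$

To bound the last probability, suppose that $\nu=2$, and use (8).

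- If the two largest entries both lie in $\Lambda$, then $O\le R<10\delta$, and $\mathcal B$ fails.
- If exactly one lies in $\Lambda$, it lies in $\Lambda\setminus[(1+\delta)^{-\ell},1]$. The other lies outside $\Lambda$ and exceeds $1/2>20\delta$, by (C1). By (9) and conditional independence, this has probability at most $80\epsilon j\cdot s$.
- If neither lies in $\Lambda$, both lie above $\Lambda$, since $j\ge1$. The probability that some entry lies above $\Lambda$ is at most $s$. Given the first such entry, a second one occurs with probability at most $n\mu_0((1,\infty))\le2\epsilon$.

Hence $P_j(\nu=2,\mathcal B)\le82\epsilon js$. By (7) and (11), the right side of (12) is at most
$$A_j+\frac{Ms}n\big(\mathbf 1\{j\ge3\}-\mathbf 1\{j=2\}+84\epsilon j\big).$$
Let $\pi_j=P(|\sigma|=j)$. Summing over $j\geq1$, we bound the probability in the lemma by
$$A(p)+\frac{Ms}n\Big(\sum_{j\ge3}\pi_j-\pi_2+84\epsilon np\Big).$$
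For $j\ge2$ we have $\pi_{j+1}/\pi_j\le3/(2(j+1))$, so $\sum_{j\ge3}\pi_j\le0.8\,\pi_2$. For large $n$ and $1/20\le np\le3/2$, we have $\pi_2\ge10^{-3}$. The expression in parentheses is thus at most $-2\cdot10^{-4}+126\epsilon<0$. ■

**Lemma 7** *With $q=p/(1-p)$, we have $P(c'X>0,\ \sigma\text{ is a test set})\le(1-p)^n\Gamma(q,V_3)$.*

**Proof:** For variables that are i.i.d. with distribution $\mu_1$, define the nondecreasing function
$$\Theta(y)=\sum_{\text{tests}}q^{\text{size}}\,P\Big(\kappa\Big(\sum_ia_iX_i-X_0\Big)+y>0\Big).$$
Let $S_1,\dots,S_{2^r}$ be independent, each a sum of $m_0$ independent draws from $\mu_0$. Given that $\sigma$ is a particular test set, the sum $\sum_{i\notin\sigma}c_iX_i$ is independent of the entries in $\sigma$. It is stochastically at most
$$W=2S_1-6(S_2+\cdots+S_{2^r}).$$
The probability in the lemma is therefore at most $(1-p)^nE\,\Theta(W)$.

Let $S^*=\max_iS_i$. We always have $W\le2S^*$, and we have $W\le-4S^*$ if the maximum is attained at some $i\ge2$. Given $S^*$, the latter has probability at least $1-2^{-r}$, by symmetry. Hence
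$$E\,\Theta(W)\le E\big[2^{-r}\Theta(2S^*)+(1-2^{-r})\Theta(-4S^*)\big].\tag{13}$$

Fix $y\ge0$. Add to each variable an independent increment that equals $0$ or $4y/\kappa$ with probability $1/2$ each, and call the resulting distribution $\tilde\mu$. In every test, $\kappa(\sum_ia_iX_i-X_0)$ decreases by at most $4y$. With probability at least $2^{-r}$, every variable except $X_0$ is increased, and then this quantity grows by at least $2y$. Consequently,
$$2^{-r}\Theta(2y)+(1-2^{-r})\Theta(-4y)\le\Psi_q(\tilde\mu)\le\Gamma(q,V_3),$$
by Theorem 2(a). Substitute this in (13). ■

**Proof of Theorem 1:** The lower bound is Lemma 3. For the upper bound, take $\mu$ with $\Phi_c(\mu)\ge Z(c)-\zeta$, where $\zeta>0$ is small enough for Lemma 5. Given $\sigma=\emptyset$, the sample is i.i.d. with distribution $\mu_0$. Lemmas 6 and 7 then give
$$Z(c)-\zeta\le(1-p)^nZ(c)+A(p)+(1-p)^n\Gamma(q,V_3).$$
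By (6) and (9), $Z(c)\le F(V_3)+\zeta/(1-\exp(-1/20))$. Let $\zeta\downarrow0$. ■

# 5 Applications.

## 5.1 A Transcendental Optimal Constant.

**Theorem 3** *There is an integer vector $c$ for which $Z(c)$ is transcendental.*

**Proof:** In the plane, consider
$$\omega=\Big(6y(1+x^2)-8y^3-\frac{250}{27}x^3\Big)dx.$$
For fixed $x$, the coefficient is maximized over $y\ge0$ at $y=\frac12\sqrt{1+x^2}$. The maximum is $2(1+x^2)^{3/2}-\frac{250}{27}x^3$, which is positive for $0\le x<3/4$ and negative for $x>3/4$.

An optimal path therefore raises $y$ to $1/2$ and then follows the maximizing curve until $x=3/4$. This path is monotone and stays in $[0,1]^2$. Thus
$$V_1=V_3=\int_0^{3/4}\Big(2(1+x^2)^{3/2}-\frac{250}{27}x^3\Big)dx=\frac{45}{64}+\frac34\ln2.$$
Theorem 1 gives $c$ with $Z(c)=F(V_1)$. Since $F$ is injective and semialgebraic over $\mathbb Q$, an algebraic value of $Z(c)$ would make $V_1$ algebraic. But $\ln2$ is transcendental by Lindemann's theorem. ■

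## 5.2 The Markov and Chebyshev Bounds for I.I.D. Samples.

**Proposition 1** *For every $c$, both of the following quantities equal $Z(c)$.*

**(a)** *The tight upper bound on $P(c'X>0)$ over nonnegative i.i.d. variables with mean one.*

**(b)** *The tight upper bound on $P(X\ge0,\ c'X>0)$ over real i.i.d. variables with mean zero and variance one.*

**Proof:** The first quantity is clearly at most $Z(c)$. So is the second, as one sees by conditioning on $X\ge0$. For the converse we may assume that $Z(c)>0$. By truncation, $Z(c)$ is approached by distributions $\mu$ with bounded support and positive mean. Rescaling them proves (a).

For (b), rescale $\mu$ to have support in $[0,t]$, where $0<t\le1/2$. Let $m_1,m_2$ be its first two moments. Choose a distribution $\mu'$ with mean $-(1-t)m_1/t\in[-1,0]$ and second moment $(1-(1-t)m_2)/t\ge1$. Then $(1-t)\mu+t\mu'$ has mean zero and variance one. It gives the event probability at least $(1-t)^n\Phi_c(\mu)$. Let $t\downarrow0$. ■

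Both events are convex. If only the means, or the means and covariances, of the sample are retained, these are instances of Theorems 3 and 5 of [4]. With the i.i.d. assumption, they inherit Theorem 3 above and Theorem 4 below.

# 6 The Complexity of The I.I.D. Halfspace Problem.

**Theorem 4** *The I.I.D. Halfspace Problem is undecidable, even on instances for which $Z(c)\ge\alpha$ is known.*

We use the negative solution of Hilbert's tenth problem [10]: no algorithm decides whether an integer polynomial has a zero in positive integers. To make a path problem count, consider the following form in four variables:
$$\chi=(y+z)^2du+(y-z)^2dx+(x-z-u)^2dy+(x-y)^2dz.$$
A path has $\int\chi=0$ if it first sets $u$, and then repeatedly raises $x$, $y$ and $z$ by $u$, in this order. Such a path reaches $x=y=z=1$ when $1/u$ is a positive integer. The next lemma is a quantitative converse.

Let $f(u,t)=u^4\sin^2(\pi t/u)$ for $u>0$, and let $f(0,t)=0$.

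**Lemma 8** *There is a computable absolute constant $C$ such that every monotone path in $[0,3]^4$, with endpoint $(u,x,y,z)$, satisfies*
$$f(u,1)^2\le C\Big(\int\chi+(y-1)^2+(z-1)^2\Big).$$

**Proof:** The derivatives $f_t,f_u,f_{tt},f_{tu}$ are continuous and bounded on $[0,3]^2$, and $|f_t|\le\pi u^3$ for all $t$. Put
$$\Delta=\int_0^1f_t\big(u,z+s(x-z)\big)\,ds,$$
so that $(x-z)\Delta=f(u,x)-f(u,z)$. Consider the continuously differentiable function
$$\phi=f(u,z)+(y-z)\Delta=f(u,x)+(y-x)\Delta.$$
Below, $C$ may change from one occurrence to the next.

The two expressions give $|\phi_x|\le C|y-z|$ and $|\phi_z|\le C|x-y|$. Since $f_u(u,0)=0$, the first also gives $|\phi_u|\le C(y+z)$. Moreover,
$$|\phi_y|=|\Delta|\le2\pi u^2|x-z-u|.$$
If $|x-z-u|\ge u/2$, this follows from $|\Delta|\le\pi u^3$. Otherwise $x-z>u/2$, and it follows from periodicity:
$$|f(u,x)-f(u,z)|=|f(u,x)-f(u,z+u)|\le\pi u^3|x-z-u|.$$

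The function $\phi$ vanishes at the origin, and the coordinates of the path increase by at most $12$ in total. By the Cauchy–Schwarz inequality, $\phi^2\le C\int\chi$ at the endpoint. Finally, $|\phi-f(u,1)|\le C(|z-1|+|y-z|)$, and the lemma follows. ■

**Proof of Theorem 4:** Let $Q\in\mathbb Z[t_1,\dots,t_l]$ have degree at most $a$. Write $v=u_1\cdots u_l$ and
$$G(u)=v^{4a+8}\big(1-4Q(1/u_1,\dots,1/u_l)^2\big).$$
This is a polynomial that vanishes when $v=0$. Let $C$ denote constants computable from $Q$. We claim that, if $Q$ has no zero in positive integers, then
$$G(u)\le C\sum_if(u_i,1)^2\qquad\text{on }[0,3]^l.\tag{14}$$

We may assume that $G(u)>0$. Then $t=(1/u_1,\dots,1/u_l)$ satisfies $|Q(t)|<1/2$. Let $N$ be a nearest point with positive integer coordinates, so that $|Q(N)|\ge1$. On the segment from $t$ to $N$, all coordinates are at most $C/v$, and the gradient of $Q$ has norm at most $Cv^{-a}$. Hence $|t_i-N_i|\ge v^a/C$ for some $i$.

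Since $t_i\ge1/3$, the distance from $t_i$ to $\mathbb Z$ is at least $|t_i-N_i|/2$. Also $u_i\ge v/3^{l-1}$. Therefore
$$f(u_i,1)^2=u_i^8\sin^4(\pi t_i)\ge v^{4a+8}/C\ge G(u)/C,$$
which proves (14).

Take $l$ copies $\chi_i$ of $\chi$, in variables $(u_i,x_i,y_i,z_i)$. Let the integer $K$ exceed the product of the constants in (14) and in Lemma 8. Define
$$\omega=dG-K\sum_{i=1}^l\Big(\chi_i+d\big[(y_i-1)^2+(z_i-1)^2\big]\Big),\qquad\beta=2lK.$$
For a monotone path, with the variables evaluated at its endpoint,
$$\int\omega=\beta+G(u)-K\sum_i\Big(\int\chi_i+(y_i-1)^2+(z_i-1)^2\Big).$$
Keeping $u=0$ and raising $x_i=y_i=z_i$ together to $1$ shows that $V_1(\omega)\ge\beta$ in all cases.

If $Q$ has no zero in positive integers, then (14) and Lemma 8 give $V_3(\omega)\le\beta$. Hence $V_1(\omega)=V_3(\omega)=\beta$.

If $Q(N)=0$ for positive integers $N_i$, first raise each $u_i$ to $1/N_i$. Then perform $N_i$ rounds in which $x_i$, $y_i$ and $z_i$ are raised by $u_i$ in turn. This path stays in the unit cube, has $\int\chi_i=0$, and ends with $y_i=z_i=1$ and $G(u)>0$. Hence $V_1(\omega)>\beta$.

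Apply Theorem 1 to $\omega$, and put $\alpha=F(\beta)$. This is a real algebraic number, and quantifier elimination [12] computes a description of it. We have $Z(c)=\alpha$ if $Q$ has no zero in positive integers, and $Z(c)>\alpha$ otherwise. An algorithm for the I.I.D. Halfspace Problem would thus solve Hilbert's tenth problem. ■

**Corollary 1** *Consider any system of finite certificates for statements $Z(c)\le\alpha$, in which certificates can be checked by an algorithm and only true statements are certified. Then there are an integer vector $c$ and an algebraic number $\alpha$ such that $Z(c)=\alpha$, but $Z(c)\le\alpha$ has no certificate.*

**Proof:** Suppose not. Given $Q$, construct $c$ and $\alpha$ as above. Search in parallel for a certificate and for a zero of $Q$ in positive integers. Exactly one of the searches terminates, and this decides Hilbert's tenth problem. ■

In particular, no hierarchy of linear, semidefinite or flag algebra relaxations with checkable algebraic certificates proves every tight inequality of this form.

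# 7 Concluding Remarks.

The convex optimization approach to probability inequalities has no exact algorithmic counterpart for i.i.d. samples. The obstruction needs neither higher moments nor a complicated event. It is present for one open halfspace and nonnegative variables. It does not affect approximation, or the exact solution of particular instances as in [3] and [14].

Three restrictions in our results suggest further questions. The number of variables grows with the Diophantine equation, and we do not know whether a fixed $n$ suffices. The threshold $\alpha$ is algebraic, and we do not know whether rational thresholds suffice. Finally, for real variables we needed to intersect the halfspace with an orthant. The case of a single halfspace and unrestricted real i.i.d. variables is not settled here.
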